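# Self-Regulating Random Walks with No Overshoot and Near-Optimal Reaction Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several random walks (RWs) carry a computation over a graph with $n$ nodes, and any of them may fail. Without central coordination, the nodes must keep the number of RWs at a target $Z_0$ by forking the survivors. The guarantees of Egger et al. for this problem assume exponential return and hitting times, and they trade reaction time against overshoot. We give an algorithm, CensusFork, whose guarantees hold on every connected graph and against adaptive failures. With high probability it never exceeds $Z_0$, and it returns to exactly $Z_0$ after any burst that leaves a survivor. Up to logarithmic factors, its reaction time is the mixing time plus the time that one RW needs to cross the trail of another. On expanders this is $\tilde O(1+\sqrt{n/Z_0})$. In contrast, the earlier algorithms need $\Omega(n)$ steps to notice a single failure, even on the complete graph. A lower bound shows that the trail-crossing time is necessary on every graph for all token-driven algorithms that stay idle when nothing fails. A variant with terminations, CensusFork+, is stable over an infinite horizon.

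## I. Introduction

In RW-based decentralized learning, a token carries a model through a network, and each node that receives it performs an update on its own data. Losing the token means losing the model. Running $Z_0$ tokens only postpones this loss, unless the network notices failures and replaces the missing RWs.

Egger, Bitar, Ayache, Wachter-Zeh and El Rouayheb [1] formulated this control problem under three rules, which we keep.

**Rule 1:** There is no coordinator, and messages travel only along edges.

**Rule 2:** There is no direct channel between RWs.

**Rule 3:** A node may fork or terminate an RW that it currently holds.

Their algorithms DecAFork and DecAFork+ estimate the number of RWs from the times at which a node last saw each of them. Their bounds on the reaction time, the population size and the overshoot [1, Theorems 2–4] assume that return and hitting times are exponentially distributed. In these bounds, a faster reaction comes with more unwanted forks.

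Later work concentrates on a malicious node that absorbs RWs. Average Crossing [2] forks when a node has waited too long for a visit, and it keeps the population bounded. Create-If-Late [3] goes beyond Rule 3 and lets unvisited nodes create RWs, so that it recovers even from extinction. The two are combined in [4]. Stability conditions for policies based on such waiting times are studied in [5]. A related problem for randomly matched agents, with a constant-factor tolerance, appears in [6]. To our knowledge, none of these works restores the exact target or determines how fast this can be done. We therefore ask: *how quickly can a general graph return to exactly $Z_0$ RWs without ever exceeding that number?*

*Contributions:* The answer involves the *contact time* $t_{\rm con}$, which is the time until the trail of one RW meets the trail of one of the other $Z_0-1$.

- **No overshoot and fast reaction (Theorem 1).** For a horizon $T$ and an error probability $\eta$, CensusFork uses epochs of length
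$$W=O\big((t_{\rm con}+t_{\rm mix})\log(Z_0T/\eta)\big).$$
With probability at least $1-\eta$, the population does not exceed $Z_0$ up to time $T$. From any $K\ge1$ survivors, it returns to $Z_0$ within $W(1+\lceil\log_2(Z_0/K)\rceil)$ failure-free steps. We need no distributional assumption and no failure-free initialization.
- **Stability at all times (Theorem 2).** CensusFork+ satisfies bounds that do not deteriorate with time.
- **Lower bounds (Theorems 3 and 4).** The time $t_{\rm con}$ is necessary on every graph. On the complete graph, the algorithms of [1]–[4] need $\Omega(n)$ steps to respond to one failure, whatever their parameters. CensusFork needs $\tilde O(1+\sqrt{n/Z_0})$ steps there.

These guarantees concern new algorithms, not DecAFork itself. They require the nodes to know a sufficient epoch length, and each token of CensusFork carries a list of identifiers. Theorem 4 shows that the speed-up is impossible if nodes use only their own record of visits. For that setting we give a baseline, RollCall, with the same guarantees on the time scale of the hitting time.

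Several ingredients are borrowed. Exchanging information between walkers and the nodes they visit is the visit-exchange protocol [7]. Membership lists have been carried by an RW [8] and spread by gossip [9]. The contact time is a many-walk version of the intersection time of [10], and intersections are used to estimate graph parameters in [11]. The halving step in Lemma 4 is known from connecting arguments in random graphs [12]. The principle that a few faults isolate only a few participants of an expander appears in [13]. Our contributions are the rank-based forking rule, the proof that it does not overshoot even when an adversary hides survivors, the spreading bound in terms of $t_{\rm con}$ on arbitrary graphs, and the lower bounds.

## II. System Model

*Graph:* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, with $n\ge2$ nodes. It may be bipartite. Let $P$ be the transition matrix of the simple RW, $\pi$ its stationary distribution, and $\lambda_2$ its second largest eigenvalue. Put $\gamma=\min\{1,1-\lambda_2\}$ and $\pi_{\min}=\min_v\pi(v)\ge n^{-2}$.

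*Random Walks:* At time $0$ there are $Z_0\ge2$ RWs at arbitrary nodes. They have distinct identifiers from a totally ordered set, and we identify each RW with its identifier. Step $t\ge1$ has three parts:

1. The active RWs move independently according to $P$.
2. Some of them fail.
3. Each node processes all the RWs that it now holds.

As in [1], the nodes know $t$. We write $Z_t$ for the number of active RWs after step $t$.

*Failures of Random Walks:* An adversary chooses the failing RWs. It sees the entire history, including the current moves and all stored data, but it does not see future moves. It cannot alter stored data. This covers the bursts, the independent failures and the Byzantine node considered in [1].

*Forking and Terminating:* A fork creates a copy of an RW at the same node, with a new identifier. The copy moves independently from the next step on. A termination removes an RW permanently.

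*Time Scales:* We use three parameters.

- The *hitting time* is $t_{\rm hit}=\max_{x,y}\mathbb E_x[\min\{t\ge1:X_t=y\}]$, where $X$ is an RW started at $x$.
- The *mixing time* $t_{\rm mix}$ is the least $u\ge1$ such that $\big(\frac{I+P}{2}\big)^u(x,y)\ge\pi(y)/2$ for all $x,y$. The lazy chain appears only in the analysis.
- The *contact time* $t_{\rm con}$ is the least $t\ge1$ such that independent stationary RWs $Y^1,\dots,Y^{Z_0}$ satisfy
$$\Pr\Big(\{Y^1_1,\dots,Y^1_t\}\cap\bigcup_{k=2}^{Z_0}\{Y^k_1,\dots,Y^k_t\}\ne\emptyset\Big)\ge\frac12. \tag{1}$$

A contact does not require two RWs to be at a node at the same time.

## III. Main Results: CensusFork & CensusFork+

All three algorithms work in epochs. Epoch $q\ge0$ consists of the steps $qW+1,\dots,(q+1)W$, and $D_q$ denotes the number of failures in it. For a set $C$ of identifiers and $k\in C$, let $\operatorname{rk}(k,C)=|\{\ell\in C:\ell\le k\}|$.

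### A. RollCall – A Baseline Method

Node $i$ keeps the list $\mathcal L_i$ of the RWs that it has processed in the current epoch. In the last step of the epoch, the *census* of an RW $k$ held by node $i$ is $C_k=\mathcal L_i$. The node forks $k$ if and only if
$$|C_k|+\operatorname{rk}(k,C_k)\le Z_0. \tag{2}$$

Suppose that there are $K\le Z_0$ RWs and that every census is correct. Then exactly $\min\{K,Z_0-K\}$ RWs are forked. The ranks assign the forks to particular RWs, so different nodes do not repair the same loss.

RollCall is slow because a single node must see every RW.

### B. CensusFork: Faster Reaction by Relaying Lists

In CensusFork, each RW carries its census and merges it with the list of every node it visits. At the start of an epoch, $C_k=\{k\}$ and $\mathcal L_i=\emptyset$. A node can perform this reset at its first visit in the epoch, so unvisited nodes do nothing.

> **CensusFork:** executed by node $i$ when it holds the set $\mathcal K\neq\emptyset$ of RWs at time $t$
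>
> 1. Set $\mathcal L_i\gets\mathcal L_i\cup\bigcup_{k\in\mathcal K}C_k$.
> 2. Set $C_k\gets\mathcal L_i$ for all $k\in\mathcal K$.
> 3. If $W$ divides $t$, fork each $k\in\mathcal K$ that satisfies (2). Give the copy the identifier $(t,i,\operatorname{rk}(k,C_k))$.

All information moves along edges inside the tokens, so Rules 1–3 hold. As long as there is no overshoot, each list has at most $Z_0$ entries.

*Choosing the epoch length:* For an integer $m\ge Z_0$ and $\delta\in(0,1)$, define
$$W_1(m,\delta)=\lceil e\,t_{\rm hit}\rceil\,\lceil\ln(m^2/\delta)\rceil,\qquad W_2(m,\delta)=2^{23}(t_{\rm con}+t_{\rm mix})\lceil\log_2(8m/\delta)\rceil .$$
We call $W$ *$(m,\delta)$-admissible* for RollCall if $W\ge W_1$. For CensusFork and CensusFork+, we require only $W\ge\min\{W_1,W_2\}$. The constant in $W_2$ is not optimized. The remark at the end of the Appendix gives a further sufficient length with a small constant.

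### C. CensusFork+: Long-Term Stability by Termination

Over an unbounded horizon, rare census errors can accumulate. CensusFork+ removes the resulting excess by one more instruction.

> **CensusFork+:** run steps 1–3 of CensusFork, and then
>
> 4. If $W$ divides $t$, terminate each $k\in\mathcal K$ with $|C_k|>Z_0$ and $\operatorname{rk}(k,C_k)>Z_0/2$.

## IV. Analyzing CensusFork: Reaction without Overshoot

We first bound the contact time and describe the accuracy of the census. We then bound the reaction time and rule out overshoot. The longer proofs are in the Appendix.

### A. On the Contact Time

**Proposition 1.** *On every connected graph,*
$$t_{\rm con}\le\Big\lceil\gamma^{-1}\max\big\{18,\,9\sqrt{n/Z_0}\big\}\Big\rceil,\qquad t_{\rm mix}\le\big\lceil4\gamma^{-1}\ln(1/\pi_{\min})\big\rceil .$$
*On a regular graph, $t_{\rm con}\ge\sqrt{n/(2Z_0)}$.*

By an *expander* we mean a graph from a family in which $\gamma$ is bounded away from zero. On expanders, $t_{\rm con}+t_{\rm mix}=O(\sqrt{n/Z_0}+\log n)$. In comparison, $t_{\rm hit}\ge1/\pi_{\min}\ge n$ on every graph.

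### B. On the Accuracy of the Census

Fix an epoch. Let $B$ be the set of RWs active at its start. Let $A\subseteq B$ consist of those that do not fail during the epoch, and let $C_k$ be the final census of $k\in A$. Then $k\in C_k\subseteq B$. The identifiers known to all survivors form the set
$$Q=\{\ell\in B:\ \ell\in C_k\text{ for all }k\in A\}.$$

We cannot expect $A\subseteq Q$ in a short epoch, because the adversary can hide a survivor by removing the RWs that cross its trail. However, most of the removed RWs have already been counted. The next lemma shows that they outnumber the hidden survivors.

**Lemma 1.** *Condition on the history before the epoch. Let $m\ge\max\{Z_0,|B|\}$, and let $W$ be $(m,\delta)$-admissible. For every adversary, with probability at least $1-\delta$, either $|A|\le m/4$ or*
$$|A\setminus Q|<m/32\qquad\text{and}\qquad 2|A\setminus Q|\le|Q\setminus A|. \tag{3}$$

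The factor two matters. A hidden survivor is missing from the common count, and it may also be forked itself.

### C. A Bound on the Reaction Time

**Proposition 2.** *For every $W\ge1$, every execution of RollCall or CensusFork satisfies*
$$Z_{(q+1)W}\ge\min\{2Z_{qW},Z_0\}-2D_q\qquad\text{for all }q\ge0. \tag{4}$$

*Proof.* Put $b=|B|=Z_{qW}$, so that $|A|=b-D_q$. If $b\ge Z_0$, this already gives (4).

Otherwise, consider the $\min\{b,Z_0-b\}$ smallest identifiers in $B$. If such an RW $k$ survives, then $C_k\subseteq B$ gives
$$|C_k|+\operatorname{rk}(k,C_k)\le b+\operatorname{rk}(k,B)\le Z_0,$$
so $k$ is forked. There are therefore at least $\min\{b,Z_0-b\}-D_q$ forks. Adding $|A|$ proves (4). ∎

### D. Ruling Out the Overshoot

**Theorem 1.** *Run RollCall or CensusFork on any connected graph, from any initial positions, with a $(Z_0,\delta)$-admissible $W$. The following hold against every adversary.*

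1. ***Stability.*** *For every $T$,*
$$\Pr\Big(\max_{t\le T}Z_t>Z_0\Big)\le\delta\lfloor T/W\rfloor.$$
2. ***Reaction.*** *Suppose that $Z_{t_0}=K$ with $1\le K<Z_0$, and that no RW fails in steps $t_0+1,\dots,t$. Then, with certainty, $Z_t\ge Z_0$ whenever*
$$t-t_0\ge W\big(1+\lceil\log_2(Z_0/K)\rceil\big)-1.$$
*If also $t\le T$, then $Z_t=Z_0$ outside the event in part 1.*
3. ***Resilience.*** *If $D_q\le Z_0/4$ for all $q$, then $Z_t\ge Z_0/4$ for all $t$.*

*Proof.* Consider an epoch in which $|Q|\le Z_0$. A forked RW $k\in A\cap Q$ satisfies $|Q|+\operatorname{rk}(k,Q)\le Z_0$, because $Q\subseteq C_k$. Ranks in $Q$ are distinct positive integers, so there are at most $Z_0-|Q|$ such RWs. At most $|A\setminus Q|$ other RWs are forked. Since $|A|-|Q|=|A\setminus Q|-|Q\setminus A|$, we obtain
$$Z_{(q+1)W}\le|A|+Z_0-|Q|+|A\setminus Q|=Z_0+2|A\setminus Q|-|Q\setminus A|. \tag{5}$$

Now suppose that the epoch starts with $|B|\le Z_0$, so that $|Q|\le Z_0$. Apply Lemma 1 with $m=Z_0$. If $|A|\le Z_0/4$, the epoch ends with at most $2|A|\le Z_0$ RWs. If (3) holds, then (5) gives the same bound.

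Hence each epoch causes the first overshoot with probability at most $\delta$. The population grows only at multiples of $W$, so part 1 follows.

For part 2, the first multiple of $W$ at or after $t_0$ is at most $t_0+W-1$. From then on, (4) with $D_q=0$ shows that the population doubles in each epoch until it reaches $Z_0$.

For part 3, (4) gives $Z_{qW}\ge Z_0/2$ by induction on $q$. At most $Z_0/4$ further RWs are lost within an epoch. ∎

Taking $\delta=\eta/T$ and using Proposition 1 gives the following.

**Corollary 1.** *On an expander, CensusFork can be configured so that, with probability at least $1-\eta$, it has no overshoot up to time $T$ and returns from any $K\ge1$ survivors to exactly $Z_0$ RWs within*
$$O\Big(\big(\sqrt{n/Z_0}+\log n\big)\log(Z_0T/\eta)\,\big(1+\log(Z_0/K)\big)\Big)$$
*failure-free steps.*

Theorem 1 also applies to persistent failures. Suppose that each RW fails independently with probability $p_f\le1/(8W)$ per step. In an epoch with $|B|\le Z_0$, the count $D_q$ is then dominated by $\mathrm{Bin}(Z_0,1/8)$. By Chernoff's bound, it exceeds $Z_0/4$ with probability at most $e^{-Z_0/24}$.

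## V. Bounding the Excess in CensusFork+

**Theorem 2.** *Let $\delta<1/2$, $\rho=\delta/(1-\delta)$ and $g=\lceil\log_2Z_0\rceil$. Run CensusFork+ with a $(2nZ_0,\delta)$-admissible $W$. The following hold against every adversary and for every $t$.*

1. *For each integer $j\ge0$, we have $\Pr(Z_t>2^jZ_0)\le\rho^{j+1}$.*
2. *An epoch that starts with at most $Z_0$ RWs has no termination and satisfies (4). Any other epoch $q$ ends with at least $\lfloor Z_0/2\rfloor-D_q$ RWs.*
3. *The probability that no RW fails in the last $(g+1)W$ steps up to $t$, and yet $Z_t\notin\{0,Z_0\}$, is at most $(g+1)\rho$.*

*Proof.* The RWs held by one node at the end of an epoch share a census $C$ that contains them all. If $|C|>Z_0$, at most $Z_0/2$ of them remain. Otherwise, the node holds at most $|C|+(Z_0-|C|)$ RWs after forking. Thus $Z_t\le nZ_0$ always.

Let $J_q$ be the least integer $j\ge0$ with $Z_{qW}\le2^jZ_0$. Apply Lemma 1 with $m=2^{J_q}Z_0\le2nZ_0$. With conditional probability at least $1-\delta$, one of three cases occurs.

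- If $|A|\le m/4$, the epoch ends with at most $m/2$ RWs.
- If (3) holds and $|Q|\le Z_0$, it ends with at most $Z_0$ RWs by (5).
- If (3) holds and $|Q|>Z_0$, then $m\ge2Z_0$ and no RW is forked. At most $Z_0/2$ members of $Q$ escape termination. The epoch ends with at most $Z_0/2+m/32\le m/2$ RWs.

In each case $J_{q+1}\le\max\{J_q-1,0\}$. Moreover, $J_{q+1}\le J_q+1$ always. For $j\ge1$, it follows that
$$\Pr(J_{q+1}\ge j)\le(1-\delta)\Pr(J_q\ge j+1)+\delta\Pr(J_q\ge j-1).$$
We have $J_0=0$ and $(1-\delta)\rho+\delta/\rho=1$. Induction on $q$ gives $\Pr(J_q\ge j)\le\rho^j$. The population does not grow between multiples of $W$, so part 1 follows.

Part 2 follows from $C_k\subseteq B$. If $|B|\le Z_0$, step 4 is never triggered. Otherwise, it spares the $\lfloor Z_0/2\rfloor$ smallest identifiers in $B$.

For part 3, let $q=\lfloor t/W\rfloor$. With probability at least $1-(g+1)\rho$, we have $Z_{q'W}\le Z_0$ for all $q'$ with $\max\{q-g,0\}\le q'\le q$. Suppose that this holds and that the stated window has no failure. If $q<g$, the population has stayed at $Z_0$ since time $0$. If $q\ge g$, then either $Z_{(q-g)W}=0$, or $g$ applications of (4) give $Z_t=Z_0$. ∎

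## VI. Lower Bounds on the Reaction Time

### A. Algorithms with Arbitrary Token Contents

Call an algorithm *token-driven* if nodes exchange information only through the tokens, and only visited nodes fork or terminate RWs. Nodes and tokens may have unlimited memory, use random bits, and know the graph.

Start $Z_0$ RWs independently from $\pi$. Fix a time $t_0$ and a set of $D$ initial RWs. An algorithm is *$(\tau,\eta)$-reliable* if each of the following has probability at least $1-\eta$.

- If nothing fails, it neither forks nor terminates up to time $t_0+\tau$.
- If exactly the chosen RWs fail, in step $t_0+1$, it forks in one of the steps $t_0+1,\dots,t_0+\tau$.

For an algorithm that only forks, the first condition says that there is no overshoot. The second asks only for a first response to the failure.

**Theorem 3.** *Let $D\in\{1,Z_0-1\}$ and $\eta\le1/4$. On any connected graph, a $(\tau,\eta)$-reliable token-driven algorithm has $\tau\ge t_{\rm con}$. If also $\lambda_2\ge1/2$ and $2\eta\le\pi_{\min}^{2Z_0}$, then $\tau\ge t_{\rm mix}/8$.*

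*Proof.* Label the RWs so that the failing set is $\{1\}$ or its complement. Couple the two executions by using the same trajectories and random bits. Let $\mathcal N$ be the event that, in steps $t_0+1,\dots,t_0+\tau$, trajectory $1$ shares no node with the other initial trajectories.

Suppose that $\mathcal N$ occurs and that the failure-free execution takes no action. Let $R$ be the set of nodes on the failing trajectories in this window. By induction on time, each node outside $R$ has the same memory and receives the same tokens in both executions. In the execution with failures, the nodes in $R$ hold no token. Hence that execution has no fork in the window.

It follows that $\Pr(\mathcal N)\le2\eta\le1/2$. By (1), $\tau\ge t_{\rm con}$.

For the second claim, let $f$ be an eigenfunction for $\lambda_2$. It takes both signs. Put $S=\{f>0\}$ and $f^+=\max\{f,0\}$, and let $P_S$ be the restriction of $P$ to $S$. On $S$ we have $P_Sf^+\ge\lambda_2f^+$. Iterating at a maximizer $x$ of $f$ gives
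$$\lambda_2^uf(x)\le P_S^uf^+(x)\le f(x)\,{\Pr}_x(X_0,\dots,X_u\in S).$$
A stationary RW therefore stays in $\{f>0\}$ throughout the window with probability at least $\pi_{\min}\lambda_2^{\tau-1}$. The same holds for $\{f<0\}$.

Confining RW $1$ to one set and all other RWs to the other yields
$$(\pi_{\min}\lambda_2^{\tau-1})^{Z_0}\le\Pr(\mathcal N)\le\pi_{\min}^{2Z_0}.$$
Since $\ln(1/\lambda_2)\le2\gamma$, we get $\ln(1/\pi_{\min})\le2\gamma(\tau-1)$. Proposition 1 now gives $t_{\rm mix}\le8\tau$. ∎

**Corollary 2.** *For $D=1$ and $\eta\le1/4$, the least $\tau$ achieved by a $(\tau,\eta)$-reliable token-driven algorithm satisfies*
$$t_{\rm con}\le\tau^*\le2^{24}(t_{\rm con}+t_{\rm mix})\big\lceil\log_2\big(8Z_0(t_0+2)/\eta\big)\big\rceil .$$

*Proof.* The lower bound is Theorem 3. For the upper bound, apply Theorem 1 with $\delta=\eta/(t_0+2)$, $W=W_2(Z_0,\delta)$ and $\tau=2W$. ∎

On regular expanders with $Z_0\le n/\log^2n$, the optimal reaction time is thus $\sqrt{n/Z_0}$, up to this single logarithmic factor.

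For fixed $Z_0$, CensusFork is near-optimal on *every* graph. Take $t_0$ polynomial in $n$, and $\eta=n^{-c}$ for a constant $c\ge4Z_0+1$. If $\lambda_2\ge1/2$, both parts of Theorem 3 apply, and the gap is $O(\log n)$. Otherwise $t_{\rm mix}=O(\log n)$, and the gap is $O(\log^2n)$.

### B. Algorithms That Use Only Local Visit Records

Call an algorithm *local* if each node's decisions depend only on the time, its random bits, and its record of which identifiers it held at which steps. This includes RollCall and all the algorithms of [1]–[4]. An *action* is a fork, a termination or the creation of an RW.

**Theorem 4.** *Run a local algorithm on the complete graph with $n\ge3$ nodes. Condition on any history up to time $t_0$, and fix $D$ active RWs. Let $\alpha$ be the probability of an action in the next $\tau$ steps if exactly these RWs fail, in step $t_0+1$. Let $\beta$ be the same probability if nothing fails. Then*
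$$\beta\ge\alpha\,e^{-D\tau/(n-2)}.$$

*Proof.* Couple the executions as before. In the execution with failures, let the first action in the window occur at time $\sigma$ at node $v$, with ties broken by node index. Whether this action exists, and the pair $(\sigma,v)$, are independent of the moves that the failed RWs would have made after $t_0$.

All these moves avoid $v$ during the window with probability at least $(1-\frac1{n-1})^{D\tau}\ge e^{-D\tau/(n-2)}$. In that case, either the failure-free execution acts in the window before $\sigma$, or node $v$ has the same record at time $\sigma$ in both executions and acts then. ∎

After one failure, DecAFork therefore needs at least $(n-2)\ln2$ steps before its probability of acting can be twice the failure-free value.

Averaging over the histories without an action also shows that a $(\tau,\eta)$-reliable local algorithm with $D=1$ has $\tau\ge(n-2)\ln\frac{1-2\eta}{\eta}$. On the complete graph $t_{\rm hit}=n$, so RollCall attains this order when $\eta\le1/4$ and $Z_0(t_0+2)$ is polynomial in $1/\eta$.

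## VII. Conclusion

The number of RWs can be restored exactly, with high probability and without overshoot, on every connected graph and under adaptive failures. Relaying identifiers reduces the reaction time from the hitting-time scale to the contact time plus the mixing time. This is optimal up to logarithmic factors on regular expanders, and on all graphs for fixed $Z_0$ and sufficiently small polynomial error.

We have not determined the right dependence on mixing when $Z_0$ grows on a slowly mixing graph. Theorem 3 also does not cover algorithms that keep forking and terminating when nothing fails. Learning the epoch length during operation remains open as well.

## Appendix

We prove Proposition 1, then four auxiliary lemmas, and finally Lemma 1.

### A. Proof of Proposition 1

For a reversible chain $\tilde P$ whose nontrivial eigenvalues have modulus at most $\lambda$, we have $|\tilde P^u(x,y)/\pi(y)-1|\le\lambda^u/\pi_{\min}$ [14, Ch. 12]. For $\tilde P=(I+P)/2$ we may take $\lambda=1-\gamma/2$. If $u\ge4\gamma^{-1}\ln(1/\pi_{\min})$, the right side is at most $\pi_{\min}\le1/2$. This bounds $t_{\rm mix}$.

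Let $t$ be the claimed upper bound on $t_{\rm con}$, and put $x=\gamma t$. Let $R=\{Y^1_1,\dots,Y^1_t\}$, and let $N_v$ count the visits to $v$ among these $t$ positions. By Cauchy–Schwarz, $t^2\le\pi(R)\sum_vN_v^2/\pi(v)$. Furthermore,
$$\mathbb E\sum_v\frac{N_v^2}{\pi(v)}=\sum_{a,b=1}^t\operatorname{tr}P^{|a-b|}\le t^2+\frac{2tn}{\gamma}.$$
Here the eigenvalue $1$ contributes $t^2$, and every other positive eigenvalue contributes at most $2t/\gamma$. An eigenvalue $\lambda\le0$ contributes $t+2\sum_{u=1}^{t-1}(t-u)\lambda^u\le t$, since the terms of the sum alternate in sign and decrease in modulus. By Markov's inequality,
$$\Pr\Big(\pi(R)\ge\frac{x}{4(x+2n)}\Big)\ge\frac34. \tag{6}$$

If $f$ vanishes on $R$, then
$$\langle f,(I-P)f\rangle_\pi\ge\gamma\operatorname{Var}_\pi f\ge\gamma\,\pi(R)\|f\|_\pi^2.$$
The restriction of $P$ to $\mathcal V\setminus R$ is self-adjoint and has nonnegative entries. Its norm thus equals its largest eigenvalue, which is at most $1-\gamma\pi(R)$.

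On the event in (6), the other $Z_0-1$ RWs therefore all avoid $R$ with probability at most
$$e^{-(Z_0-1)(t-1)\gamma\pi(R)}\le\exp\Big(-\frac{Z_0x^2}{16(x+2n)}\Big)\le e^{-18/16}<\frac13.$$
We used $Z_0x^2/2\ge18x$ and $Z_0x^2/2\ge36n$. The probability in (1) is thus at least $\frac34\cdot\frac23=\frac12$.

On a regular graph, a union bound shows that the probability in (1) is at most $Z_0t^2/n$ for every $t$. This gives the lower bound. ∎

### B. Traces and Contacts

Fix an epoch of CensusFork or CensusFork+, and let $B$, $m$ and $\delta$ be as in Lemma 1. Give each $k\in B$ a trajectory for the whole epoch, which continues even after $k$ fails. The adversary does not see future moves. Hence, given everything up to any step, the remaining trajectories are independent Markov chains.

All bounds below are conditional on the past at the start of the steps concerned. A set is *fixed* if that past determines it.

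A *round* consists of $t_{\rm mix}+t_{\rm con}$ steps. The *trace* of an RW in a round is the set of nodes that its trajectory visits in those steps. For a stationary RW $Y$, let $\Gamma=\{Y_1,\dots,Y_{t_{\rm con}}\}$, and define
$$\operatorname{cap}(S)=\Pr(\Gamma\cap S\ne\emptyset),\qquad S\subseteq\mathcal V.$$

Let $R$ be a trace from any starting node. Every nonnegative increasing set function $\varphi$ satisfies
$$\mathbb E\,\varphi(R)\ge\tfrac12\,\mathbb E\,\varphi(\Gamma). \tag{7}$$
To see this, draw $N\sim\mathrm{Bin}(t_{\rm mix},1/2)$ independently. The position after $N$ steps has the law of the lazy chain after $t_{\rm mix}$ steps, which is at least $\pi/2$ pointwise. The next $t_{\rm con}$ positions belong to $R$.

**Lemma 2.** *Let $S$ be fixed with $\operatorname{cap}(S)\le1/96$, and let $R$ be a trace. With probability at least $1/8$,*
$$\operatorname{cap}(S\cup R)\ge\operatorname{cap}(S)+\frac1{8Z_0}.$$

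*Proof.* Put $p=\Pr(\operatorname{cap}(\Gamma)\ge1/(4Z_0))$. By (1) and a union bound,
$$\tfrac12\le\mathbb E\min\{1,Z_0\operatorname{cap}(\Gamma)\}\le p+\tfrac14(1-p).$$
Hence $p\ge1/3$.

Let $U$ be the set of nodes from which an RW visits $S$ at one of the times $0,\dots,t_{\rm con}$ with probability greater than $1/4$. The strong Markov property at the first visit to $U$ gives
$$\tfrac14\operatorname{cap}(U)\le\Pr\big(\{Y_1,\dots,Y_{2t_{\rm con}}\}\cap S\ne\emptyset\big)\le2\operatorname{cap}(S).$$
So $\operatorname{cap}(U)\le1/12$. With probability at least $\frac13-\frac1{12}=\frac14$, the set $\Gamma$ therefore avoids $U$ and has capacity at least $1/(4Z_0)$.

Fix such a realization $\Gamma_0$, and consider an independent stationary path with $t_{\rm con}$ positions. Since $\Gamma_0$ avoids $U$, the probability that this path visits $\Gamma_0$ and, then or later, visits $S$ is at most $\operatorname{cap}(\Gamma_0)/4$. By reversibility, the same bound holds for the opposite order. Hence
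$$\operatorname{cap}(S\cup\Gamma_0)-\operatorname{cap}(S)=\Pr(\text{the path visits }\Gamma_0\text{ but not }S)\ge\tfrac12\operatorname{cap}(\Gamma_0)\ge\frac1{8Z_0}.$$
The event in the lemma is increasing in $R$, so (7) completes the proof. ∎

An *$r$-block* consists of $2r$ consecutive rounds. We say that $k$ *contacts* $\ell$ in a block if a trace of $k$ in the first half meets a trace of $\ell$ in the second half. We allow $k=\ell$.

Contacts depend only on the trajectories. If $k$ contacts $\ell$ and neither has failed by the end of the block, then the census of $\ell$ at the end contains the census of $k$ at the start.

**Lemma 3.** *Consider an $r$-block and fixed nonempty sets $J,J'\subseteq B$.*

1. *The first-half traces of $J$ have a union of capacity at least $|J|/(128m)$, except with probability at most $e^{-r|J|/64}$.*
2. *Given the past at the midpoint, the trajectories independently miss a set $S$ determined by that past throughout the second half, each with probability at most $e^{-r\operatorname{cap}(S)/2}$.*
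3. *The probability that no member of $J$ contacts a member of $J'$ is at most $2\exp\big(-r|J||J'|/(256m)\big)$.*

*Proof.* Reveal the $r|J|$ traces one at a time, round by round. Call a trace successful if the union of the earlier ones has capacity above $1/96$, or if it raises that capacity by at least $1/(8Z_0)$.

By Lemma 2, the number of successes dominates $\mathrm{Bin}(r|J|,1/8)$. By Chernoff's bound, it is at least $r|J|/16$ except with probability $e^{-r|J|/64}$. The final capacity is then at least
$$\min\Big\{\frac1{96},\frac{r|J|}{128Z_0}\Big\}\ge\frac{|J|}{128m}.$$
This proves part 1.

By (7), a trajectory visits $S$ in each round with conditional probability at least $\operatorname{cap}(S)/2$. This proves part 2.

Together, these parts bound the probability in part 3 by $e^{-r|J|/64}+e^{-r|J||J'|/(256m)}$. The first term is at most the second, because $|J'|\le m$. ∎

### C. Spreading Identifiers despite Failures

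Put $s=\lceil m/32\rceil$ and $\Lambda=\lceil\log_2(8m/\delta)\rceil$. An RW *knows* the identifiers in its census. The next two lemmas hold simultaneously for many sets, which lets us apply them to sets chosen by the adversary.

**Lemma 4.** *There is a stage of at most $(2^{21}+2^{16})\Lambda$ rounds for which the following holds with probability at least $1-(2m+2)2^{-\Lambda}$.*

*Let $A'$ be the set of RWs that have not failed by the end of the stage, and suppose that $|A'|>m/4$. Let $H\subseteq B$ be any set such that, at the start of the stage, at least $s$ members of $A'$ each know some identifier in $H$. Then one identifier in $H$ is known to all of $A'$ at the end.*

*Proof.* The stage consists of $d=\lceil\log_2m\rceil$ blocks with $r=2^{18}\lceil2+\Lambda/m\rceil$, followed by one block with $r=2^{15}\Lambda$. Since $d\le\min\{m,\Lambda\}$, the first $d$ blocks have at most $2^{19}d(3+\Lambda/m)\le2^{21}\Lambda$ rounds.

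Consider three events.

- **(a)** In each of the first $d$ blocks, for all $J,J'\subseteq B$ of size at least $s$, some member of $J$ contacts some member of $J'$. By Lemma 3(3), this fails with probability at most $d\cdot4^m\cdot2e^{-2m-\Lambda}\le2m2^{-\Lambda}$.
- **(b)** In the last block, the first-half traces of every set of $s$ RWs have a union of capacity at least $2^{-12}$. By Lemma 3(1), this fails with probability at most $m^se^{-512s\Lambda}\le2^{-\Lambda}$.
- **(c)** Let $S_k$ be the set of nodes that store identifier $k$ at the midpoint of the last block. In the second half, every trajectory visits every $S_k$ of capacity at least $2^{-12}$. By Lemma 3(2), this fails with probability at most $m^2e^{-4\Lambda}\le2^{-\Lambda}$.

Assume that all three hold. For $H'\subseteq H$, let $I_b(H')$ be the set of members of $A'$ that know some identifier in $H'$ after $b$ blocks.

Suppose that $b<d$ and $|I_b(H')|\ge s$. In block $b+1$, no member of $I_b(H')$ contacts a member of $A'\setminus I_{b+1}(H')$. By (a), the latter set has at most $s-1$ members. Since $|A'|>m/4>3(s-1)$, we get
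$$|I_{b+1}(H')|>2(s-1).$$
Split $H'$ into two parts of size at most $\lceil|H'|/2\rceil$. One part $H''$ must satisfy $|I_{b+1}(H'')|\ge s$.

Start from $H$ and repeat this step $d$ times. We obtain a single $k\in H$ that is known to at least $s$ members of $A'$. These RWs survive the stage, so they write $k$ at every node of their first-half traces in the last block. By (b), $\operatorname{cap}(S_k)\ge2^{-12}$. By (c), every member of $A'$ then learns $k$. ∎

**Lemma 5.** *Let $G\subseteq B$ be fixed, and consider $2\Lambda$ blocks with $r=2^{16}$. For $H\subseteq B$ and $M\subseteq G$, define $I_0=H$ and*
$$I_{b+1}=I_b\cup\{\ell\in M:\text{ some member of }I_b\text{ contacts }\ell\text{ in block }b+1\}.$$
*With probability at least $1-2^{1-\Lambda}$, we have $|I_{2\Lambda}|\ge s$ for all pairs $(H,M)$ with $|M|\ge m/8$ and $|G\setminus M|<2|H|$.*

*Proof.* Fix such a pair, and note that $H\ne\emptyset$. Call block $b+1$ *bad* if $|I_b|<s$ and $|I_{b+1}|<2|I_b|$.

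Condition on the past before that block, and suppose that $j=|I_b|<s$. Then $4j<m/8\le|M|$. Choose $4j$ disjoint groups in $M$, each of size $\lfloor|M|/(4j)\rfloor\ge m/(64j)$.

If the block is bad, then $I_b$ contacts fewer than $2j$ members of $M$. Some $2j$ groups thus contain no contacted member, and their union has size at least $m/32$. By Lemma 3(3), the block is bad with conditional probability at most
$$2^{4j}\cdot2e^{-8j}\le2^{-6j}\le2^{-6|H|},$$
where we used $e^8>2^{11}$.

If $|I_{2\Lambda}|<s$, then each block that is not bad at least doubles $|I_b|$. As $s\le2^\Lambda$, at least $\Lambda$ blocks must be bad. This has probability at most $2^{2\Lambda}2^{-6|H|\Lambda}$.

A pair is determined by $H$ and $G\setminus M$. There are hence at most $(m+1)^{3a}\le2^{3a\Lambda}$ pairs with $|H|=a$. The total failure probability is at most
$$\sum_{a\ge1}2^{2\Lambda-3a\Lambda}\le\sum_{a\ge1}2^{-a\Lambda}\le2^{1-\Lambda}.\qquad∎$$

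### D. Proof of Lemma 1

*Case 1: $W\ge W_1(m,\delta)$.* This case covers all three algorithms. Continue the trajectories after failures, as above. By Markov's inequality, an RW misses a given node for $\lceil e\,t_{\rm hit}\rceil$ steps with probability at most $1/e$, from any start.

For $k\ne\ell$, the final position of trajectory $k$ is independent of trajectory $\ell$. So trajectory $\ell$ misses that node throughout the epoch with probability at most $\delta/m^2$. By a union bound, $A\subseteq Q$ with probability at least $1-\delta$. This implies (3).

*Case 2: $W\ge W_2(m,\delta)$, for CensusFork or CensusFork+.* Divide the final part of the epoch into three consecutive stages: one as in Lemma 4, one as in Lemma 5, and another as in Lemma 4. They fit, because together they have at most
$$\big(2(2^{21}+2^{16})+2^{18}\big)\Lambda\le2^{23}\Lambda$$
rounds. The stages are used only in the analysis.

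Let $A_1\supseteq A$ be the set of RWs active after stage 1. Let $G\subseteq A_1$ consist of those whose identifiers are then known to all of $A_1$. The set $G$ is fixed at the start of stage 2, and we use it in Lemma 5. Censuses only grow during an epoch, so $G\subseteq Q$.

The conclusions for all three stages hold except with probability at most
$$(4m+6)2^{-\Lambda}\le8m2^{-\Lambda}\le\delta.$$
Assume that they hold and that $|A|>m/4$.

We first show that $|A_1\setminus G|<s$. Each RW knows its own identifier. If $|A_1\setminus G|\ge s$, then Lemma 4 for stage 1, with $H=A_1\setminus G$, would put a member of that set in $G$. This is impossible. Since $A\setminus Q\subseteq A_1\setminus G$, we obtain
$$|A\setminus Q|\le s-1<m/32.$$

Now put $H=A\setminus Q$, and suppose for a contradiction that $|Q\setminus A|<2|H|$. The set $M=G\cap A$ satisfies
$$|M|\ge|A|-|A_1\setminus G|>m/8,\qquad|G\setminus M|\le|Q\setminus A|<2|H|.$$
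Lemma 5 therefore gives $|I_{2\Lambda}|\ge s$.

Every $I_b$ lies in $H\cup M\subseteq A$. All contacts used to build these sets are thus between survivors, and each of them transfers a census. So at the start of stage 3, at least $s$ members of $A$ know some identifier in $H$.

By Lemma 4, one identifier in $H$ is known to all of $A$ at the end of the epoch. It belongs to $Q$, which contradicts $H\cap Q=\emptyset$. This proves (3). ∎

*Remark.* Let $t_2$ be the contact time (1) for two RWs. For CensusFork and CensusFork+, the conclusion of Lemma 1 also holds when
$$W\ge2(t_{\rm mix}+t_2)\lceil8\ln(m^2/\delta)\rceil.$$
To see this, use rounds of $t_{\rm mix}+t_2$ steps. Two applications of (7) show that $k$ contacts $\ell$ in each $1$-block with conditional probability at least $1/8$. A union bound over all pairs then gives $A\subseteq Q$ with probability at least $1-\delta$. This length has a small constant, but it does not improve as $Z_0$ grows.

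## References

[1] M. Egger, R. Bitar, G. Ayache, A. Wachter-Zeh, and S. El Rouayheb, "Self-regulating random walks for resilient decentralized learning on graphs," *IEEE Trans. Inf. Theory*, vol. 72, no. 9, pp. 6864–6878, 2026. Theorem numbers refer to arXiv:2407.11762.

[2] X. Chen, P. Parag, R. Bhagat, Z. Liu, and S. El Rouayheb, "Random walk learning and the Pac-Man attack," in *Proc. IEEE ISIT*, 2026. arXiv:2508.05663.

[3] X. Chen, P. Parag, R. Bhagat, and S. El Rouayheb, "Self-creating random walks for decentralized learning under Pac-Man attacks," *IEEE J. Sel. Areas Commun.*, 2026. arXiv:2601.07674.

[4] X. Chen, P. Parag, and S. El Rouayheb, "Create, duplicate, or be eaten: Random-walk learning vs. the Pac-Man attack," arXiv:2612.10715, 2026.

[5] A. Khalesi and R. Bitar, "Fundamental limits of decentralized self-regulating random walks," preprint, 2026. Cited from memory; no result from it is used.

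[6] S. Goldwasser, R. Ostrovsky, A. Scafuro, and A. Sealfon, "Population stability: Regulating size in the presence of an adversary," in *Proc. ACM PODC*, 2018. arXiv:1803.02540.

[7] G. Giakkoupis, F. Mallmann-Trenn, and H. Saribekyan, "How to spread a rumor: Call your neighbors or take a walk?" in *Proc. ACM PODC*, 2019. arXiv:2006.02368.

[8] S. Dolev, E. Schiller, and J. L. Welch, "Random walk for self-stabilizing group communication in ad hoc networks," *IEEE Trans. Mobile Comput.*, vol. 5, no. 7, pp. 893–905, 2006.

[9] R. van Renesse, Y. Minsky, and M. Hayden, "A gossip-style failure detection service," in *Proc. Middleware*, 1998.

[10] Y. Peres, T. Sauerwald, P. Sousi, and A. Stauffer, "Intersection and mixing times for reversible chains," *Electron. J. Probab.*, vol. 22, 2017.

[11] A. Ben-Hamou, R. I. Oliveira, and Y. Peres, "Estimating graph parameters with random walks," *Math. Stat. Learn.*, vol. 1, 2018.

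[12] R. Montgomery, "Embedding bounded degree spanning trees in random graphs," preprint, 2014.

[13] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inf. Comput.*, vol. 115, 1994.

[14] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
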